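# The least transfer time between equilibria of a one-input convex differential inclusion with state constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For an autonomous differential inclusion with one input and arbitrary closed convex constraints on state and velocity, the least time needed to pass from one equilibrium to another is determined up to a factor depending only on the dimension. The answer is a series of Wiener type, formed from approximate eigenvalues of the locally conjugate mappings. It yields a necessary and sufficient condition for the existence of a transfer, and two-sided bounds for the corresponding Bolza problems with free end time and uniformly positive convex running cost.

**Key words and phrases:** *Convex differential inclusion, state constraints, free end time, locally conjugate mapping, minimal time, duality*

**Math. Subj. Class.:** *Primary: 49K21, 49N15, 93B05, Secondary: 34A60*

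---

# 1 Introduction

We study the following problem with free end time $t_1$:

$$I(x(\cdot),t_1)=\int_0^{t_1}g(x(t))\,dt\to\inf, \tag{1}$$

$$\dot x(t)\in a(x(t))\quad\text{for almost all } t\in[0,t_1], \tag{2}$$

$$x(0)=x_0,\quad x(t_1)=x_1, \tag{3}$$

$$x(t)\in F,\quad t\in[0,t_1]. \tag{4}$$

Here $g:\mathbb R^n\to\mathbb R$ is convex, the set $F\subset\mathbb R^n$ and the graph of $a$ are closed and convex, and trajectories are absolutely continuous. Put $G=\{(x,y):x\in F,\ y\in a(x)\}$. We make two assumptions.

**(A)** The points $x_0\ne x_1$ are equilibria, that is, $(x_0,0),(x_1,0)\in G$.

**(B)** There is one input, that is, each set $a(x)$, $x\in F$, lies in a line.

This covers every single-input linear system with convex state, control or mixed constraints. There may be infinitely many constraints, of any order, and they may be active at both equilibria. No smoothness, boundedness or inward pointing condition is assumed.

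Mahmudov and Çiçek [1] use locally conjugate mappings (LCM) and the support function $\Omega_a$ of the graph to verify that a given trajectory of such a problem is optimal. We ask whether these dual objects tell, with no trajectory given, if the target can be reached and how long this takes. Under (A) and (B) they do. Theorem 1.1 computes the infimum $T$ of the admissible end times from $\Omega_a$, up to a factor depending only on $n$.

In Section 2 we construct a trajectory that meets the estimate. In Section 3 we prove that no trajectory is faster by more than a dimensional factor. There we also estimate the value of (1)–(4), and show that the times required by separate constraints at most add up, again up to such a factor. Section 4 treats polyhedral mappings and other examples.

Eigenvalue tests for controllability are due to Brammer [2] for control constraints, and to Aubin, Frankowska and Olech [3] for everywhere defined convex processes. State constraints were admitted, under right-invertibility or domain conditions, in [4] and, in discrete time, in [5,6]. These tests do not estimate the time. Seidman [7] found the asymptotic cost of fast controls for a fixed system. The results closest to ours are those of Lohéac, Trélat and Zuazua [8], who showed that state constraints alone can force a positive minimal time, and the trade-offs between undershoot and settling time caused by unstable zeros [9]. We know of no earlier two-sided estimate that is uniform over all convex constraints.

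Our tools are the canonical form of a controllable pair, slowly modulated exponentials as in the WKB method, and a critical radius of the kind used for Schrödinger operators [10,11]. The shape of the series is modelled on Wiener's test and on the logarithmic integral in the Denjoy–Carleman theorem.

Throughout, $C$ and $c$ denote positive constants depending only on $n$, and $X\asymp Y$ means $cY\le X\le CY$. We write $D=d/dt$ and $\inf\emptyset=1/0=\infty$.

**Lemma 1.1:** Assume (A) and (B). There are a matrix $A$ and a vector $B$ such that $y\in A(x-x_0)+\mathbb RB$ on $G$. Let $X$ be the span of the vectors $A^jB$, $j\ge0$. If $x_1-x_0\notin X$, then $T=\infty$. Otherwise $X$ has a basis $v_0=x_1-x_0,v_1,\dots,v_{m-1}$ such that every solution of (2), (4) starting at $x_0$ has the form
$$x=x_0+\sum_{j=0}^{m-1}\ell^{(j)}v_j$$
with a scalar function $\ell$.

**Proof.** Let $E$ be the span of $G-(x_0,0)$, and let $Y=\{y:(0,y)\in E\}$. If $(x,y)$ is a relative interior point of $G$, then $a(x)$ contains a neighbourhood of $y$ in $y+Y$. So $Y=\mathbb RB$ for some $B$, possibly zero. Take for $A$ a linear selection of the relation $E$, extended to $\mathbb R^n$.

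Trajectories from $x_0$ stay in $x_0+X$. By the controller canonical form [12], $X$ has coordinates in which $\dot\xi\in A\xi+\mathbb RB$ reads $\dot z_j=z_{j+1}$ for $j\le m-2$, with $\dot z_{m-1}$ free. An equilibrium has $z_1=\dots=z_{m-1}=0$. A common rescaling of the basis therefore gives $v_0=x_1-x_0$. $\blacksquare$

From now on we suppose that $x_1-x_0\in X$, restrict the problem to $x_0+X$, and write $n$ for $m$. Put
$$Q=\Big\{z\in\mathbb R^{n+1}:\Big(x_0+\sum_{j<n}z_jv_j,\ \sum_{j<n}z_{j+1}v_j\Big)\in G\Big\}.$$
This set is closed and convex and contains $0$ and $(1,0,\dots,0)$. Nothing else about it will be used.

A *transfer of duration $\tau$* is a function $\ell$, with $\ell^{(n-1)}$ absolutely continuous, such that
$$\ell=0\ \text{ for } t\le0,\qquad \ell=1\ \text{ for } t\ge\tau,\qquad J\ell:=(\ell,\dot\ell,\dots,\ell^{(n)})\in Q\ \text{ a.e.}$$
Thus $T=T(Q)$ is the infimum of the durations of transfers. The substitution $\ell(t)\mapsto1-\ell(\tau-t)$ exchanges the equilibria and replaces $Q$ by
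$$\tilde Q=\{(1-z_0,z_1,-z_2,\dots,(-1)^{n+1}z_n):z\in Q\}.$$

We identify a real polynomial $w(\zeta)=\sum_{j=0}^nw_j\zeta^j$ with the functional $\langle w,z\rangle=\sum w_jz_j$, so that $\langle w,J\ell\rangle=w(D)\ell$. All polynomials below are real and of degree at most $n$. Put
$$b(w)=-\inf_{z\in Q}\langle w,z\rangle\in[0,\infty],\qquad \|w\|_S=\sum_j|w_j|S^j.$$
The set $Q$ is described by the inequalities $b(w)+\langle w,z\rangle\ge0$. Their slacks at the two equilibria are $b(w)$ and $b(w)+w_0$. The mean slack $\beta(w)=b(w)+w_0/2$ satisfies $|w_0|\le2\beta(w)$.

**Definition 1.1:** 1) For $S>0$ and $\psi\ge0$ let
$$\mathcal A(S,\psi)=\{w:\ b(w)<e^{-\psi}\|w\|_S\}.$$
Let $d_{S,\psi}(s)$ be the distance from $s$ to the set of all complex zeros of these polynomials. Put
$$\theta(S)=\inf_{\psi\ge0}\left\{\frac\psi S+\int_{S/2}^S\frac{ds}{d_{S,\psi}(s)^2}\right\}. \tag{5}$$
The same quantity formed for $\tilde Q$ is denoted by $\tilde\theta(S)$.

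2) A number $r>0$ is an *admissible rate* if $(\frac12,r,\pm r^2,\dots,\pm r^n)\in Q$ for all choices of signs. Equivalently,
$$\sum_{j\ge2}|w_j|r^j\le\beta(w)+w_1r\quad\text{for all } w. \tag{6}$$
The sets $Q$ and $\tilde Q$ have the same admissible rates.

3) Finally, put
$$\Sigma(r)=\sum_{k=0}^\infty\big[\theta(2^kr)+\tilde\theta(2^kr)\big],\qquad \Theta=\inf_{r\ \text{admissible}}\Big\{\frac1r+\Sigma(r)\Big\}.$$

**Theorem 1.1:** There is a constant $C=C(n)$ such that, for every closed convex set $Q\subset\mathbb R^{n+1}$ containing $0$ and $(1,0,\dots,0)$,
$$C^{-1}\Theta\le T\le C\,\Theta.$$
In particular, a transfer exists if and only if $\Sigma(r)<\infty$ for some admissible rate $r$.

**Remark 1.1.1:** To translate this into the notation of [1], take $x_0=0$ and include the state constraint in the graph of $a$. Every polynomial has the form $w(\zeta)=\langle\zeta y^*-x^*,\sum_j\zeta^jv_j\rangle$, and then $b(w)=-\Omega_a(x^*,y^*)$. Hence $b(w)=0$ means that $x^*\in a^*(y^*;(x_0,0))$. A real number $s$ is a zero of $w$ exactly when the pair can be chosen with $x^*=sy^*$. In this sense the zeros in (5) are approximate, possibly complex, eigenvalues of the LCM at $x_0$.

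**Remark 1.1.2:** The two terms in (5) have a simple meaning. A motion that leaves an equilibrium in finite time passes through all large growth rates $s$. If a constraint has a zero at distance $d$ from $s$, the motion can respect it by lowering its rate at a speed of order $d^2$. Alternatively, it can pass this rate while its amplitude is below $e^{-\psi}$, and then spend a time of order $\psi/s$ on growing. The theorem says that nothing is essentially better than choosing between these two ways in each dyadic range of rates.

A change of the time unit that divides durations by $\lambda$ multiplies admissible rates and zeros by $\lambda$. It replaces $\theta(S)$ by $\lambda^{-1}\theta(S/\lambda)$. We may therefore choose the time unit freely in the proofs.

**Lemma 1.2:** Let $w\ne0$ and $S>0$.

i) If $w$ has no zero in $|\zeta-s|<\rho$, then $|w^{(j)}(s)|\le(n/\rho)^j|w(s)|$.

ii) If $0\le s\le S$ and $0<R\le S$, then $\max_{[s-R,s+R]}|w|\ge c(R/S)^n\|w\|_S$.

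iii) There is $\gamma\in[2S,3S]$ such that $|w(\gamma+i\omega)|\ge c\|w\|_S(1+|\omega|/S)^{-n}$ for all real $\omega$. There is also a circle $|\zeta|=\varrho\in[\frac12,1]$ on which $|w|\ge c\|w\|_1$.

**Proof.** Write $w=\alpha\prod(\zeta-\zeta_i)$. Differentiating the product gives i).

By equivalence of norms, the maximum in ii) is at least $c\sum|w^{(j)}(s)|R^j/j!$. On the other hand, $\|w\|_S\le\sum|w^{(j)}(s)|(2S)^j/j!$. This gives ii).

For iii), choose $\gamma$ at distance at least $S/(2n+2)$ from every $\operatorname{Re}\zeta_i$. For $\zeta=\gamma+i\omega$ we then have
$$S+|\zeta_i|\le S+|\zeta|+|\zeta-\zeta_i|\le C(1+|\omega|/S)|\zeta-\zeta_i|.$$
It remains to use $\|w\|_S\le|\alpha|\prod(S+|\zeta_i|)$. For the circle, argue in the same way with $\varrho$ separated from all $|\zeta_i|$. $\blacksquare$

We call a nonnegative function $h$ *log-convex* if $h(\frac{u+v}2)^2\le h(u)h(v)$. Laplace transforms of nonnegative functions are log-convex.

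**Lemma 1.3:** There is $\delta=\delta(n)>0$ with the following property. Let $w\neq0$, let $h$ be log-convex on $I=[s-R,s+R]$, and suppose that $\big|h-|w|\big|\le\delta\max_I|w|$ on $I$. Then $w$ has no zero in $|\zeta-s|\le\delta R$.

**Proof.** Normalize so that $I=[-1,1]$ and $\max_I|w|=1$. If the lemma fails, we can pass to a limit as $\delta\to0$. This gives a polynomial with $\max_I|w|=1$, $w(0)=0$ and $|w|$ log-convex on $I$. But then $|w(u/2)|^2\le|w(0)||w(u)|=0$ on $I$, a contradiction. $\blacksquare$

## 2 Sufficient conditions for a transfer.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A *step from rate $s''$ to rate $s'$ of duration $1/\rho$* is a positive function $\ell$ on an interval $[t_0,t_0+1/\rho]$ with
$$\dot\ell/\ell=s''-(s''-s')\chi(\rho(t-t_0)).$$
At its ends it joins smoothly with exponentials of rates $s''$ and $s'$.

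**Lemma 2.1:** There are $\varepsilon\in(0,\frac14]$ and $K_0\ge1$, depending only on $n$, such that the following holds. Consider a step with $0<s'\le s''\le S$, $\rho\le S$ and $s''-s'\le\varepsilon\rho$. Then:

i) $|\ell^{(j)}|\le C_jS^j\ell$ for all $j$, with $C_j$ depending only on $j$. In particular, $|w(D)\ell|\le K_0\|w\|_S\,\ell$.

ii) $w(D)\ell>0$ if $w$ is positive on $[s',s'']$ and all its zeros are at distance at least $\rho/2$ from this interval.

**Proof.** For $j\ge2$ we have $|(\log\ell)^{(j)}|\le C_j\varepsilon\rho^j$. Fix $t$, put $s=\dot\ell(t)/\ell(t)$, and write $\ell(t+u)=\ell(t)e^{su}E(u)$. Then $E(0)=1$, $E'(0)=0$, and $|E^{(j)}(0)|\le C_j\varepsilon\rho^j$ for $j\ge2$. Leibniz's rule gives i) and the identity
$$w(D)\ell(t)=\ell(t)\sum_j\frac{w^{(j)}(s)E^{(j)}(0)}{j!}.$$
In case ii), the sum is at least $(1-C\varepsilon)w(s)$ by Lemma 1.2 i). This is positive for small $\varepsilon$. $\blacksquare$

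**Theorem 2.1:** Let $r$ be an admissible rate with $\Sigma(r)<\infty$. Then there is a nondecreasing transfer of class $C^\infty$ and of duration at most $C(1/r+\Sigma(r))$.

**Proof.** Normalize so that $r=1$. Only polynomials with $b=b(w)<\infty$ matter. For these write $\beta=\beta(w)$ and $\nu=\beta+w_1$. By (6),
$$0\le\sum_{j\ge2}|w_j|\le\nu,\qquad \|w\|_1\le3\beta+2\nu. \tag{7}$$

*The middle part.* Fix a smooth function $\lambda$ with $\lambda'>0$, $\lambda(-u)=1-\lambda(u)$, and $\lambda(u)=e^u$ for $u\le-1$. Put $\ell(t)=\lambda(s_0t)$ for $|t|\le1/s_0$. There $1/e\le\ell\le1-1/e$, so (7) gives
$$b+w(D)\ell\ge\frac2e\beta+s_0\lambda'(\nu-\beta)-Cs_0^2\nu\ge0$$
if $s_0=s_0(n)\in(0,\frac14)$ is small enough. Hence $J\ell\in Q$ on this interval. We now continue $\ell$ backward in time.

*The constraints that must be respected.* For $k\ge0$ let $S_k=2^k$ and $I_k=[S_k/2,S_k]$. Choose $\psi_k\ge0$ so that, with $d_k=d_{S_k,\psi_k}$,
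$$\sum_{k\ge0}\Big(\frac{\psi_k}{S_k}+\int_{I_k}d_k^{-2}\,ds\Big)\le1+\Sigma(1). \tag{8}$$
The function $d_k$ is 1-Lipschitz or identically infinite. So (8) implies that $d_k>0$ on $I_k$.

Add the interval $I_{-1}=[s_0,\frac12]$, with $S_{-1}=1$. Define
$$\Psi_{-1}=\log(16/s_0),\qquad \Psi_k=\Psi_{k-1}+\psi_k+n+k\quad(k\ge0),$$
and let $\mathcal A_k=\mathcal A(S_k,\Psi_k)$. Since $\|w\|_{2S}\le2^n\|w\|_S$, we have
$$\mathcal A_k\subset\mathcal A_{k-1}\cap\mathcal A(S_k,\psi_k),\qquad k\ge0. \tag{9}$$

For $0<s\le\frac12$, it follows from (7) that
$$w(s)\ge2\beta-2b+s(\nu-\beta)-s^2\nu\ge\frac s4\|w\|_1-2b.$$
Thus every $w\in\mathcal A_{-1}$ satisfies $w\ge s_0\|w\|_1/8$ on $I_{-1}$. Since $|w'|\le n\|w\|_1$ in the unit disc, its zeros are at distance at least $\rho_{-1}:=s_0/(8n)$ from $I_{-1}$.

By (9), a polynomial $w\in\mathcal A_k$ with $k\ge0$ is positive on $I_{-1}$ and has no zero on $I_0\cup\dots\cup I_k$. It is therefore positive on $I_k$. Its zeros are at distance at least $\rho_k(s):=\min\{d_k(s),S_k\}$ from each $s\in I_k$.

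*The construction.* For each $k\ge-1$, divide $I_k$, starting at its left end, by the points $u_{i+1}=u_i+\varepsilon\rho_k(u_i)$. Shorten the last subinterval if necessary. There are finitely many subintervals, and on each of them $\rho_k(u_i)/2\le\rho_k\le2\rho_k(u_i)$.

Moving backward from $t=-1/s_0$, perform the following two operations for $k=-1,0,1,\dots$ in turn.

1) Keep the rate $\dot\ell/\ell$ equal to the left end of $I_k$ until $\ell\le e^{-\Psi_k}/K_0$.

2) Attach successively the steps from rate $u_{i+1}$ to rate $u_i$, of durations $1/\rho_k(u_i)$.

During 1), the point $J\ell$ moves along a segment toward $0$, so it stays in $Q$. During 2), Lemma 2.1 ii) gives $w(D)\ell>0$ for $w\in\mathcal A_k$. For $w\notin\mathcal A_k$, Lemma 2.1 i) gives
$$|w(D)\ell|\le e^{-\Psi_k}\|w\|_{S_k}\le b(w).$$
Hence $J\ell\in Q$ throughout.

*The duration.* Stage $k=-1$ takes time at most $C$. For $k\ge0$, operation 1) takes time at most $2(\psi_k+n+k)/S_k$. In operation 2), a step over an unshortened subinterval takes time
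$$\frac1{\rho_k(u_i)}\le\frac4\varepsilon\int_{u_i}^{u_{i+1}}\rho_k^{-2}\,ds.$$
There are at least two steps, since $\varepsilon\le\frac14$, and the last is at most twice as long as the preceding one. So operation 2) takes time at most $C\big(S_k^{-1}+\int_{I_k}d_k^{-2}ds\big)$. By (8), the total time is at most $C(1+\Sigma(1))$.

At stage $k$ we have $|\ell^{(j)}|\le C_j2^{jk}e^{-\Psi_{k-1}}$. This tends to zero for every $j$, because $\Psi_k\ge k^2/2$. Thus $\ell$ extends smoothly by zero.

The same construction for $\tilde Q$, reflected, continues $\ell$ forward to the value $1$. A shift of time completes the proof. $\blacksquare$

## 3 Duality.

The next theorem plays the part of weak duality. Its proof integrates the inequalities $b(w)+w(D)\ell\ge0$ against exponential weights. The main point is to show that the delays caused by different constraints at different rates must be added.

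**Theorem 3.1:** Suppose that there is a transfer $\ell$ of duration $\tau$. Then:

i) the rate $c/\tau$ is admissible, for a suitable $c=c(n)>0$;

ii) $\Sigma(r)\le C(\tau+1/r)$ for every $r>0$.

**Proof of i).** Normalize so that $\tau=1$. Put
$$\phi(\zeta)=\int_0^1e^{-\zeta t}\dot\ell(t)\,dt,\qquad L(\zeta)=\int_0^\infty e^{-\zeta t}\ell(t)\,dt=\frac{\phi(\zeta)}\zeta\quad(\operatorname{Re}\zeta>0).$$
The function $\phi$ is entire and $\phi(0)=1$.

Let $w\ne0$ have $b=b(w)<\infty$, and write $\beta=\beta(w)$. The function $f=b+w(D)\ell$ is nonnegative and equals $b+w_0$ for $t>1$. Let $M=\int_0^1f\,dt$. Taking Laplace transforms gives
$$U(\zeta):=w(\zeta)\phi(\zeta)=\zeta\int_0^1e^{-\zeta t}f\,dt+(b+w_0)e^{-\zeta}-b.$$
The maximum principle for $\phi=U/w$, applied on the circle of Lemma 1.2 iii), yields
$$\|w\|_1\le C(M+\beta). \tag{10}$$

We claim that
$$\|w\|_1\le C(\beta+\max\{w_1,0\}). \tag{11}$$
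By (10), we may assume that $\beta<M/(40n)$. For $|\zeta|\le\frac14$ we have
$$|U(\zeta)-M\zeta|\le0.3M|\zeta|+3\beta.$$
By Rouché's theorem, $U$ has exactly one zero $\zeta_0$ in this closed disc. It is simple and real, and $|\zeta_0|\le1/(8n)$. Also $U(\frac14)>0$.

If $w(\zeta_0)\ne0$, then $w$ has no zero in the disc. Lemma 1.2 i) gives $\|w\|_1\le C|w_0|\le C\beta$.

Otherwise $w=(\zeta-\zeta_0)q$, and neither $q$ nor $\phi$ vanishes in the disc. Since $\phi(0)=1$ and $U(\frac14)>0$, we get $q(0)>0$. By Lemma 1.2 i),
$$\|q\|_1\le Cq(0),\qquad w_1=q(0)-\zeta_0q'(0)\ge q(0)/2.$$
Hence $\|w\|_1\le Cw_1$. This proves (11).

Now let $r\le1/C$, where $C\ge1$ is the constant in (11). If $w_1\le0$, then $\sum_{j\ge1}|w_j|r^j\le r\|w\|_1\le\beta$. If $w_1>0$, then $\sum_{j\ge2}|w_j|r^j\le r^2\|w\|_1\le\beta+w_1r$. In both cases (6) holds.

**Proof of ii).** Normalize so that $\tau+1/r=1$. Then $\ell$ is also a transfer of duration $1$, and $S_k:=2^kr\ge1$. By symmetry it suffices to show that $\sum_k\theta(S_k)\le C$.

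Let $\delta$ be as in Lemma 1.3. Fix $\eta=\eta(n)\in(0,\frac14]$ with
$$\eta+(1+\eta)\big(e^{(2n+3)\eta}-1\big)\le\delta. \tag{12}$$
A large constant $\Lambda=\Lambda(n)$ will be fixed in Step 2.

*Step 1. Rates at which every constraint has slack.* Call $k$ *tight* if $b(p)<e^{-\Lambda S_k}\|p\|_1$ for some polynomial $p$. The tight indices form an initial segment.

Suppose that there is a first index $k_0$ that is not tight. For $k\ge k_0$, the set $\mathcal A(S_k,\Lambda S_{k_0}+n\log S_k)$ is empty. Therefore
$$\sum_{k\ge k_0}\theta(S_k)\le\sum_{k\ge k_0}\frac{\Lambda S_{k_0}+n\log S_k}{S_k}\le C.$$
It remains to bound $\sum_{k\le K}\theta(S_k)$, uniformly over tight indices $K$.

*Step 2. A reference constraint.* Fix a tight $K$ and a polynomial $p$ with $\|p\|_1=1$ and $b(p)<e^{-\Lambda S_K}$. Let $f=b(p)+p(D)\ell\ge0$ and
$$P(\zeta)=\int_0^\infty e^{-\zeta t}f\,dt=\frac{b(p)}\zeta+p(\zeta)L(\zeta).$$
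Since $2\beta(p)=b(p)+\int_1^2f\,dt$, inequality (10) gives $\int_0^2f\,dt\ge c$ for large $\Lambda$. Hence $P(s)\ge ce^{-2s}$ for $s>0$. We can therefore fix $\Lambda$ so that
$$b(p)/s\le\eta P(s),\qquad \tfrac14\le s\le3S_K. \tag{13}$$

The function $\Phi=\log P$ is strictly convex. The number $m(s)=-\Phi'(s)$ is the mean of the probability density $e^{-st}f(t)/P(s)$ on $[0,\infty)$. Since $f$ is constant for $t>1$, we have $0<m(s)\le1+1/s$. Thus the measure $d\mu=\Phi''\,ds$ on $[\frac14,\infty)$ has total mass at most $5$.

For $s\ge\frac14$ we also have $|P(s+i\omega)-P(s)|\le5|\omega|P(s)$. Together with (13), this shows that $pL\ne0$ at $s+i\omega$ whenever $\frac14\le s\le3S_K$ and $|\omega|\le\frac1{10}$. Let $d_p(s)$ be the distance from $s$ to the zeros of $p$. There are at most $n$ zeros, so
$$d_p\ge\tfrac1{10}\ \text{ on }[\tfrac12,S_K],\qquad \int_{1/2}^{S_K}d_p^{-2}\,ds\le40n. \tag{14}$$

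*Step 3. A radius on which $L$ is almost an exponential.* For $s\in[\frac12,S_K]$ define $R_1(s)$ and $B(s)$ by
$$R_1(s)\,\mu(B(s))=\eta,\qquad B(s)=[s-R_1(s),s+R_1(s)].$$
Then $R_1\ge\eta/5$. Put $R(s)=\min\{R_1(s),\eta d_p(s),s/4\}$. We claim that
$$R\ge\eta/10,\qquad \int_{1/2}^{S_K}R^{-2}\,ds\le C. \tag{15}$$

In view of (14), only $\int R_1^{-2}ds$ needs an estimate. Choose points $s_1,s_2,\dots$ successively. A point $s$ is eligible if $B(s)$ misses all the intervals already chosen. At each stage take an eligible point whose radius is at most twice the infimum of the eligible radii. The process stops, because the radii are bounded below.

Given $s$, let $i$ be the first index such that $B(s)$ meets $B(s_i)$. Then $R_1(s_i)\le2R_1(s)$ and $|s-s_i|\le3R_1(s)$. Consequently
$$\int_{1/2}^{S_K}R_1^{-2}\,ds\le\sum_i\int_{\mathbb R}\max\Big\{\frac{R_1(s_i)}2,\frac{|s-s_i|}3\Big\}^{-2}ds=\sum_i\frac{24}{R_1(s_i)}=\frac{24}\eta\sum_i\mu(B(s_i))\le\frac{120}\eta.$$
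This proves (15).

On $I(s)=[s-R(s),s+R(s)]$ we have three estimates:

- $\Phi$ differs from its tangent at $s$ by at most $\eta$;
- $\log|p|$ differs from $\log|p(s)|$ by at most $2n\eta$;
- $\log|pL|$ differs from $\Phi$ by at most $2\eta$, by (13).

Hence there is an affine function $\alpha_s$ with
$$\big|\log|L|-\alpha_s\big|\le(2n+3)\eta\quad\text{on } I(s). \tag{16}$$

*Step 4. The other constraints.* Put $H(s)=s\Phi'(s)-\Phi(s)$. Fix $S=S_k$ with $k\le K$, and let
$$\lambda=C'\log(2S),\qquad \psi_k=\max\{H(3S),0\}+2\lambda,$$
where $C'=C'(n)$ is chosen below. We show that
$$d_{S,\psi_k}(s)\ge\delta R(s),\qquad s\in[S/2,S]. \tag{17}$$

Let $\|w\|_S=1$ and $b(w)<e^{-\psi_k}$. Put $t_*=m(3S)-\lambda/S$ and $\kappa(t)=\chi(S(t-t_*))$. The function
$$h(u)=\int_{\mathbb R}e^{-ut}\kappa(t)\,[b(w)+w(D)\ell(t)]\,dt$$
is log-convex. We consider it for $u\in[3S/8,5S/4]$, an interval that contains $I(s)$. We have
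$$h(u)-w(u)L(u)=b(w)\int e^{-ut}\kappa\,dt-\int e^{-ut}(1-\kappa)\,w(D)\ell\,dt. \tag{18}$$
The first term is at most $3b(w)e^{-ut_*}$.

For the second term, choose $\gamma\in[2S,3S]$ for the polynomial $p$ as in Lemma 1.2 iii). By (13), $|pL|\le2P(\gamma)$ on the line $\operatorname{Re}\zeta=\gamma$. Since $\|p\|_S\ge1$, it follows that
$$|(wL)(\gamma+i\omega)|\le C(1+|\omega|/S)^{2n}P(\gamma).$$
Here $(wL)(\gamma+i\omega)$ is the Fourier transform of the integrable function $e^{-\gamma t}w(D)\ell$. The remaining factor of the integrand is
$$e^{(\gamma-u)t}(1-\kappa(t))=e^{(\gamma-u)t_*}q(S(t-t_*)),\qquad q(v)=e^{(\gamma-u)v/S}(1-\chi(v)).$$
As $(\gamma-u)/S\in[\frac34,3]$, the functions $q$ form a bounded set in the Schwartz space. Parseval's formula therefore bounds the second term of (18) in modulus by $Ce^{(\gamma-u)t_*}P(\gamma)$.

Convexity of $\Phi$ gives
$$\Phi(u)\ge-H(3S)-u\,m(3S),\qquad \Phi(\gamma)-\Phi(u)\le-(\gamma-u)\,m(3S).$$
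Hence
$$b(w)e^{-ut_*}\le e^{-\psi_k+H(3S)+5\lambda/4}P(u)\le e^{-3\lambda/4}P(u),$$
$$e^{(\gamma-u)t_*}P(\gamma)\le e^{-3\lambda/4}P(u).$$
By (13), $P(u)\le2|p(u)L(u)|\le CS^n|L(u)|$. Since $h\ge0$, we conclude that
$$\left|\frac{h(u)}{|L(u)|}-|w(u)|\right|\le CS^ne^{-3\lambda/4}.$$

By Lemma 1.2 ii) and (15), $\max_{I(s)}|w|\ge cS^{-n}$. Fix $C'$ so large that the right-hand side above is at most $\eta\max_{I(s)}|w|$. Then (12) and (16) give
$$\big|e^{-\alpha_s}h-|w|\big|\le\delta\max_{I(s)}|w|\quad\text{on } I(s).$$
The function $e^{-\alpha_s}h$ is log-convex, so Lemma 1.3 proves (17).

*Step 5. Summation.* We have $H(1)\le-\Phi(1)\le C$ and $H'(s)=s\Phi''(s)$. Also $\sum_{k:\,3S_k\ge u}S_k^{-1}\le6/u$. Therefore
$$\sum_{k\le K}\frac{\psi_k}{S_k}\le C+\sum_k\frac1{S_k}\int_1^{3S_k}u\,d\mu(u)\le C+6\mu([1,\infty))\le C.$$
Combining this with (15) and (17), we obtain $\sum_{k\le K}\theta(S_k)\le C$. $\blacksquare$

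**Proof of Theorem 1.1.** Theorem 2.1 gives $T\le C\Theta$. If a transfer of duration $\tau$ exists, Theorem 3.1 with $r=c/\tau$ gives $\Theta\le C\tau$. $\blacksquare$

We return to the functional (1).

**Theorem 3.2:** Let $g_0=\max\{g(x_0),g(x_1)\}>0$, and suppose that $g\ge g_0/N$ on $F$, where $N\ge1$. Let $\Theta_g$ be the quantity $\Theta$ formed with $F\cap\{g\le2g_0\}$ in place of $F$. Then the value of the problem (1)–(4) satisfies
$$\frac{g_0\Theta_g}{CN}\le\inf I\le Cg_0\Theta_g.$$

**Proof.** Let $T_g$ be the least time under the smaller state constraint. Clearly $\inf I\le2g_0T_g$.

Conversely, take an admissible trajectory and extend it by $x_0$ and $x_1$. Put $g_+=\max\{g-g_0,0\}$ and $h=g_0^{-1}\int g_+(x(t))\,dt$. If $h>0$, replace the trajectory by its average $h^{-1}\int_0^hx(t-u)\,du$. By convexity, the result satisfies (2), (4) and $g_+\le g_0$. Hence
$$g_0T_g\le g_0(t_1+h)=\int_0^{t_1}\max\{g(x(t)),g_0\}\,dt\le N\,I(x(\cdot),t_1).$$
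Now apply Theorem 1.1. $\blacksquare$

Theorems 2.1 and 3.1 show that every transfer can be replaced by a smooth nondecreasing one that is at most $C$ times longer. This has two consequences whose statements do not involve $\Theta$.

**Theorem 3.3:** Let $Q_1,Q_2,\ldots\subset\mathbb R^{n+1}$ be finitely or countably many closed convex sets containing $0$ and $(1,0,\dots,0)$. Then
$$\sup_iT(Q_i)\le T\Big(\bigcap_iQ_i\Big)\le C\sum_iT(Q_i).$$

**Proof.** The first inequality is obvious. Suppose that the sum is finite, and choose summable numbers $\tau_i>T(Q_i)$. Let $\ell_i$ be a smooth nondecreasing transfer for $Q_i$ of duration $C\tau_i$.

Regard the $\ell_i$ as distribution functions of independent random variables, and let $\ell$ be the distribution function of their sum. For each $i$, the function $\ell$ is the convolution of $\ell_i$ with a probability measure. Hence $\ell$ is smooth and $J\ell\in Q_i$. Its duration is at most $C\sum\tau_i$. $\blacksquare$

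**Remark 3.3.1:** With two inputs, constraints can conflict. Consider passing from $(0,0)$ to $(1,0)$ in the plane, with otherwise free velocities. Each of the constraints $\dot\xi_1\le\xi_2$ and $\xi_2\le0$ alone allows an arbitrarily fast transfer, but together they allow none. So (B) is essential for Theorem 3.3. We obtain no formula for several inputs.

The conjugate function of [1] is defined by the recession cone $O^+G$. The next result shows that this cone governs long transfers, whether or not the mapping is quasisuperlinear in the sense of [1].

**Theorem 3.4:** Suppose that $x_0+\lambda(x_1-x_0)$ is an equilibrium for every $\lambda>0$, and let $T_\lambda$ be the least time needed to reach it from $x_0$. Then
$$\sup_{\lambda>0}T_\lambda\asymp T(O^+Q).$$

**Proof.** We have $T_\lambda=T(Q/\lambda)$, and the sets $Q/\lambda$ decrease to $O^+Q$. Thus $T_\lambda\le T(O^+Q)$.

Suppose that $\sup T_\lambda<\tau$. Choose nondecreasing transfers $\ell_\lambda$ for $Q/\lambda$, all of duration $C\tau$. By Helly's selection theorem they converge pointwise along a sequence $\lambda\to\infty$. Convolve them with one smooth probability density supported in $[0,\tau]$. The convolutions remain transfers and converge with all derivatives. Their limit is a transfer for $O^+Q$ of duration $(C+1)\tau$. $\blacksquare$

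## 4 Examples of the computation of the least time.

Consider first a polyhedral mapping with a polyhedral state constraint, satisfying (A) and (B). Then $Q$ is a finite intersection of half-spaces. Take one of them,
$$b_0+\langle w,z\rangle\ge0,\qquad w\ne0,$$
with slacks $b_0$ and $b_1=b_0+w_0$ at the equilibria. Put
$$\sigma=\sup\Big\{r\ge0:\sum_{j\ge2}|w_j|r^j\le\frac{b_0+b_1}2+w_1r\Big\}.$$
To each zero $\zeta\ne0$ of $w$ assign the delay
$$\Delta(\zeta)=\min\left\{\frac1{|\operatorname{Im}\zeta|},\ \frac1{|\zeta|}\log^+\frac{\|w\|_{|\zeta|}}{b_\zeta}\right\},$$
where $b_\zeta=b_0$ if $\operatorname{Re}\zeta\ge0$, and $b_\zeta=b_1$ otherwise. Let
$$\tau=\frac1\sigma+\max\{\Delta(\zeta):w(\zeta)=0,\ |\zeta|\ge\sigma/4\}.$$
The maximum of the empty set is $0$, and $\tau=\infty$ if $\sigma=0$.

**Theorem 4.1:** Let $\tau_i$ be these numbers for the half-spaces that define $Q$. Then
$$c\max_i\tau_i\le T\le C\sum_i\tau_i.$$

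**Proof.** By Theorem 3.3 it suffices to prove $T\asymp\tau$ for one half-space. In that case $b$ is finite only on nonnegative multiples of $w$. If $d$ denotes the distance to the zeros of $w$, then
$$\theta(S)=\min\left\{\frac1S\log^+\frac{\|w\|_S}{b_0},\ \int_{S/2}^Sd^{-2}\,ds\right\}. \tag{19}$$
The formula for $\tilde\theta$ has $b_1$ in place of $b_0$ and $-\zeta$ in place of each zero $\zeta$.

Let $Z_S$ be the set of zeros with $\operatorname{Re}\zeta>0$ and $S/4\le|\zeta|\le2S$. The other zeros are at distance at least $S/4$ from $[S/2,S]$. A zero in $Z_S$ contributes at most $\pi/|\operatorname{Im}\zeta|$ to the integral, and satisfies $\|w\|_S\asymp\|w\|_{|\zeta|}$. Using the zero in $Z_S$ nearest the real axis, if there is one, we get
$$\theta(S)\le C/S+C\max_{\zeta\in Z_S}\Delta(\zeta).$$

If $\sigma=\infty$, then $Z_S$ is empty for large $S$, and letting $r\to\infty$ gives $T=0$. If $\sigma=0$, there is no admissible rate, so $T=\infty$.

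Otherwise $\sigma$ is the largest admissible rate. Each zero lies in at most four of the sets $Z_{2^k\sigma}$. Summing, and treating $\tilde\theta$ in the same way, we obtain $T\le C\tau$.

Conversely, $1/\sigma\le CT$ by Theorem 3.1 i). Let $\zeta$ be a zero with $|\zeta|\ge\sigma/4$. If $|\operatorname{Im}\zeta|\ge\sigma/8$, then $\Delta(\zeta)\le8/\sigma$. If not, then $|\operatorname{Re}\zeta|\in[S/2,S]$ for some $S=2^k\sigma/4$ with $k\ge0$. The corresponding integral in (19), or in its reflected form, is at least $c/|\operatorname{Im}\zeta|$. Hence
$$\Delta(\zeta)\le C\big(\theta(S)+\tilde\theta(S)+1/S\big)\le CT,$$
by Theorem 3.1 ii) with $r=\sigma/4$. $\blacksquare$

For the undershoot constraint $\ell-\dot\ell/\lambda\ge-\epsilon$, with $\lambda>0$ and $0<\epsilon\le1$, this gives $T\asymp\lambda^{-1}(1+\log\frac1\epsilon)$. This agrees with the classical trade-off [9].

Next let $n=2$, and impose the infinitely many constraints
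$$4^{-k}\big[(D-2^k)^2+\omega_k^2\big]\ell\ge-\epsilon_k,\qquad k=0,1,2,\dots,$$
where $0\le\omega_k\le2^k$ and $0\le\epsilon_k\le1$. Then
$$T\asymp1+\sum_{k=0}^\infty\min\Big\{\frac1{\omega_k},\ 2^{-k}\log\frac1{\epsilon_k}\Big\}. \tag{20}$$
Indeed, the $k$-th half-space has $\sigma\asymp2^k$, so Theorems 4.1 and 3.3 give the upper bound. For the lower bound, the $k$-th polynomial belongs to $\mathcal A(2^k,\psi)$ whenever $\psi<\log(1/\epsilon_k)$. Hence $\theta(2^k)$ is at least $c$ times the $k$-th term of (20). The constraint with $k=0$ gives $T\ge c$, and Theorem 3.1 ii) with $r=1$ completes the argument. Thus both terms in (5) are needed, and the sum over dyadic ranges cannot be replaced by a supremum.

Finally, the exact LCM would not suffice in Theorem 1.1. Let $n=1$, $F=[0,1]$, $x_0=0$, $x_1=1$ and $a(x)=(-\infty,v(x)]$. The choices $v(x)=\sqrt x$ and $v(x)=x\log(e/x)$ give the same LCM at each equilibrium. Yet $T=\int_0^1dx/v(x)$ equals $2$ in the first case and is infinite in the second.

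## References

[1] E. N. MAHMUDOV, G. ÇIÇEK, *Optimization of differential inclusions of Bolza type with state constraints and duality*, Cubo, 7 (2005).

[2] R. F. BRAMMER, *Controllability in linear autonomous systems with positive controllers*, SIAM J. Control, 10 (1972), 339–353.

[3] J.-P. AUBIN, H. FRANKOWSKA, C. OLECH, *Controllability of convex processes*, SIAM J. Control Optim., 24 (1986), 1192–1211.

[4] W. P. M. H. HEEMELS, M. K. CAMLIBEL, *Controllability of linear systems with input and state constraints*, Proc. 46th IEEE Conf. on Decision and Control, (2007), 536–541.

[5] M. D. KABA, M. K. CAMLIBEL, *A characterization of controllability for discrete-time linear systems with convex constraints*, arXiv:1812.01648.

[6] J. EISING, M. K. CAMLIBEL, *A geometric approach to convex processes: from reachability to stabilizability*, arXiv:2106.05128.

[7] T. I. SEIDMAN, *How violent are fast controls?*, Math. Control Signals Systems, 1 (1988), 89–95.

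[8] J. LOHÉAC, E. TRÉLAT, E. ZUAZUA, *Minimal controllability time for finite-dimensional control systems under state constraints*, Automatica, 96 (2018), 380–392.

[9] K. LAU, R. H. MIDDLETON, J. H. BRASLAVSKY, *Undershoot and settling time tradeoffs for nonminimum phase systems*, IEEE Trans. Automat. Control, 48 (2003), 1389–1393.

[10] C. FEFFERMAN, *The uncertainty principle*, Bull. Amer. Math. Soc., 9 (1983), 129–206.

[11] Z. SHEN, *$L^p$ estimates for Schrödinger operators with certain potentials*, Ann. Inst. Fourier, 45 (1995), 513–546.

[12] E. D. SONTAG, *Mathematical Control Theory*, 2nd ed., Springer, New York, (1998).
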